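# Value Iteration for All Safety Thresholds at the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon Markov decision processes in which a goal reward is maximized while $d$ safety rewards must stay above thresholds chosen by the user. With $N$ state-action pairs, horizon $T$ and fixed $d$, the DecRect algorithm covers all thresholds in $\tilde O(T|S|N^{2d+1})$ time. Solving each threshold separately takes $O(T|S|N^{d+1})$ time. We reduce this to $TN^{d+1+o(1)}$ when $|A|\ge|S|^{1/d}$, which matches the output size, and to $TN^{d+1+1/(4d)+o(1)}$ in general. For deterministic dynamics and a given initial state, we lower the exponent from $d+1$ to the optimal value $d$, for every $d\ge3$. The same method speeds up the classical path problem with one additive and $d$ bottleneck objectives. Finally, a single state with random transitions brings the exponent back to $d+1$ for all subtraction-free algorithms. All our lower bounds are unconditional.

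## 1 Introduction

A treatment plan should relieve symptoms while keeping every side effect tolerable at every stage. What is tolerable depends on the patient, so one wants optimal policies for all threshold vectors $\delta\in\mathbb R^d$ at once.

This problem was posed in *Multi-Objective Value Iteration with Parameterized Threshold-Based Safety Constraints* (Anonymous), which we call the source paper. It stores each value function as a list of hyperrectangles and values, called a DecRect. Its main result concerns finite state spaces. With $n=|S|$ and $N=|S||A|$, a DecRect has $O((eN/d)^d)$ rows, and each of the $TN$ Q functions is computed in $O(dn(eN/d)^{2d})$ time, up to logarithmic factors. Preparing one function for fast queries takes a further $O(d^2(eN/d)^{4d})$ time.

The literature on bottleneck objectives gives a stronger baseline. One enumerates the $O(N^d)$ relevant thresholds and solves a single-objective problem for each. This appears in Berman et al. (1990) for one bottleneck and Pinto & Pascoal (2010) for two. Bornstein et al. (2012) and Gorski et al. (2012) treat any number. Pruning and reoptimization help in practice, but we know of no better worst-case exponent than that of one solve per threshold.

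The table compares the bounds for fixed $d$, omitting constant and logarithmic factors. The last three rows concern one initial state.

| Setting | Source paper | One solve per threshold | This paper | Our lower bound |
|---|---|---|---|---|
| Any dynamics, all $Q_t$, $\lvert A\rvert\ge n^{1/d}$ | $TnN^{2d+1}$ | $TnN^{d+1}$ | $TN^{d+1+o(1)}$ | $TN^{d+1}$ |
| Any dynamics, all $Q_t$ | $TnN^{2d+1}$ | $TnN^{d+1}$ | $TN^{d+1+\frac1{4d}+o(1)}$ | $TN^{d+1}$ |
| Deterministic, $d\ge3$ | $TnN^{2d+1}$ | $TN^{d+1}$ | $T^2N^d$ | $TN^d$ |
| Deterministic, time-dependent, $d\ge3$ | not analyzed | $(TN)^{d+1}$ | $(TN)^d$ | $(TN)^d$ |
| Sparse dynamics, subtraction-free | $TnN^{2d+1}$ | $TN^{d+1}$ | $TN^{d+1}$ | $TN^{d+1}$ |

Our main algorithm uses the following observation. A cube of side $b$ in the grid of threshold ranks contains $b^d$ thresholds, but only $O(b)$ state-action pairs change their status inside it. If the dynamics are deterministic, the rest of the process can be contracted to a table of $O(b^2)$ entries per walk length. The cost of contracting is cubic in $b$, so for $d\ge4$ it is small compared with the number of thresholds that share it.

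We borrow several ideas. Recursive contraction onto the endpoints of changing edges comes from offline dynamic graph algorithms (Eppstein, 1994; Peng et al., 2019; Chen et al., 2020), where the recursion is over a sequence of updates. Simplifying an instance before cutting a $d$-dimensional cell is also the plan of Chan (2013) for Klee's measure problem. Our bound for dense dynamics is a simple batching argument, whose strength comes from the matrix multiplication bounds of Uznański (2026), extending OpenAI (2026). Our subtraction-free lower bound uses the counting method of Nechiporuk, Mehlhorn and Pippenger (see Pippenger, 1980; Jukna & Sergeev, 2013). The new part there is a small decision process that generates a hard matrix with about $TN^d$ rows.

Our contributions are:

- An algorithm for arbitrary dynamics that computes the smallest DecRects and answers queries in $O(d\log N)$ time (Theorem 1).
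- A data structure, *CellTree*, whose amortized cost per threshold is independent of the size of a deterministic process when $d\ge4$ (Theorems 2 and 3).
- Lower bounds showing that the exponents $d+1$ and $d$ cannot be lowered, and that randomness separates them (Theorems 4 and 5).

Sections 2 and 3 fix notation and state the problem. Sections 4 and 5 present the algorithms, Section 6 the lower bounds, and Section 7 the remaining gaps. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, order vectors coordinatewise, and denote the unit vectors by $e_i$. We set $\max\emptyset=-\infty$ and $0\cdot(-\infty)=0$. As in the source paper, real arithmetic and comparisons have unit cost.

**Definition 1.** A *DecRect* of $f:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ is a finite set of rows $(x,v)\in\mathbb R^d\times\mathbb R$ such that, for all $\delta$,
$$f(\delta)=\max\{v:(x,v)\text{ is a row and }x\ge\delta\}.$$

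Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ real matrix by a $b\times c$ one. We use the following two cases of Theorem 1.1 of Uznański (2026), also proved as Theorem 1.2 of Amanov et al. (2026). They are needed only for Corollary 1.

**Fact 1.** For fixed $d\ge1$,
$$\mathrm{MM}(N,N^{d/(d+1)},N^d)\le N^{d+1+o(1)},\qquad \mathrm{MM}(N,N,N^d)\le N^{d+1+1/(4d)+o(1)}.$$

## 3 Setup

A Markov decision process (MDP) has states $S$, actions $A$, a horizon $T$ and an $N\times n$ transition matrix $P$. We assume $n\ge2$, $|A|\ge2$ and $d\le N$. Each *pair* $p=(s,a)$ has a safety vector $r(p)\in\mathbb R^d$ and a goal reward $g(p)\in\mathbb R$. Unless stated otherwise, these data are independent of time, as in the complexity analysis of the source paper.

The matrix $P$ is given by its $M$ nonzero entries. A pair is *deterministic* if it has a single successor, denoted $\mathrm{next}(p)$. Let $q$ be the total number of nonzero entries in the rows of the other pairs.

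The *allowed set* of $\delta$ is $E(\delta)=\{p:r(p)\ge\delta\}$. With $V_{T+1}=0$, the Bellman equation is
$$Q_t(p,\delta)=\begin{cases}g(p)+\sum_{s'}P(p,s')V_{t+1}(s',\delta),&p\in E(\delta),\\-\infty,&\text{otherwise,}\end{cases}\qquad V_t(s,\delta)=\max_aQ_t((s,a),\delta).\tag{1}$$

Call a function of $\delta$ *admissible* if it is non-increasing, depends only on $E(\delta)$, and equals $-\infty$ when $E(\delta)=\emptyset$. By backward induction, $Q_t(p,\cdot)$ and $V_t(s,\cdot)$ are admissible for $t\le T$.

**Problem Statement.** Compute DecRects of these functions, together with a structure that returns optimal actions for any $\delta$. In Section 5, only the functions $V_t(s,\cdot)$ for $s$ in a given nonempty set $B\subseteq S$ are requested.

## 4 Value Functions for All Thresholds: Arbitrary Dynamics

We index all functions by one common list of allowed sets. A Bellman update then becomes a matrix product.

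### 4.1 Computing Non-dominated Rows

The *corner* $x(F)$ of a nonempty allowed set $F$ is the coordinatewise minimum of $r(p)$ over $p\in F$. If $F=E(\delta)$, then $x(F)\ge\delta$ and $E(x(F))=F$.

Fix $\eta>0$ smaller than every positive difference between two safety rewards. Let $X$ be any set of points that contains all corners and in which every coordinate $x[i]$ equals $r(p)[i]$ for some $p$. The following local test replaces the computation of Pareto fronts. It is proved in Appendix A.

**Lemma 1.** *Let $f$ be admissible. The rows $(x,f(x))$ with $x\in X$ and*
$$f(x)>f(x+\eta e_i)\quad\text{for all }i\in[d]\tag{2}$$
*form a DecRect of $f$, and every DecRect of $f$ contains them.*

**Example.** Take the one-state example of Lizotte et al. (2010), also used in the source paper. Its (safety, goal) rewards are $(0.2,0.7)$, $(0.3,0.4)$, $(0.5,0.6)$ and $(0.8,0.2)$. At the corners $0.2,0.3,0.5,0.8$, the function $V_T$ equals $0.7,0.6,0.6,0.2$. Test (2) rejects only the corner $0.3$.

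### 4.2 A Common Index for All Functions

Let $\mathcal E$ be the family of distinct allowed sets, and let $K=|\mathcal E|$. For nonempty $F\in\mathcal E$, put
$$\mathrm{cut}_i(F)=E(x(F)+\eta e_i)=\{p\in F:r(p)[i]>x(F)[i]\}.$$
The next lemma is also proved in Appendix A.

**Lemma 2.** *We have $K\le(eN/d)^d$. In $O(dNK)$ time one can list $\mathcal E$ with all its corners and cuts, and build an index that locates $E(\delta)$ in the list in $O(d\log N)$ time.*

### 4.3 Complexity Analysis for Arbitrary Dynamics

**Theorem 1.** *For every $d$, the smallest DecRects of all $Q_t$ and $V_t$, and the actions at each $(t,s)$ that are optimal for some feasible $\delta$, can be computed in total time*
$$O\big(T\,(dNK+\min\{MK,\ \mathrm{MM}(N,n,K)\})\big).$$
*Afterwards, any value of $Q_t$ or $V_t$, and an optimal action, can be retrieved in $O(d\log N)$ time.*

*Proof.* Apply Lemma 2, and store $V_{t+1}$ as an $n\times K$ matrix. Let $I$ be the 0/1 matrix marking its infinite entries. Let $V'$ be obtained from $V_{t+1}$ by replacing those entries with zero. Compute $PI$ and $PV'$, either directly in $O(MK)$ time or by fast multiplication.

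Since $P\ge0$, Equation (1) gives $Q_t(p,F)=g(p)+(PV')[p,F]$ if $p\in F$ and $(PI)[p,F]=0$. Otherwise $Q_t(p,F)=-\infty$. One scan yields $V_t$ and all maximizing actions. Test (2) compares an entry with the entries of its $d$ cuts, so all DecRects of step $t$ take $O(dNK)$ time. A query locates $E(\delta)$ and reads a table. ∎

**Corollary 1.** *For fixed $d$, the running time is $O(TN^{d+1})$ if $M=O(N)$. It is at most $TN^{d+1+o(1)}$ if $|A|\ge n^{1/d}$, and at most $TN^{d+1+1/(4d)+o(1)}$ in all cases.*

*Proof.* Use $K=O(N^d)$ and Fact 1. The condition $|A|\ge n^{1/d}$ is equivalent to $n\le N^{d/(d+1)}$. ∎

## 5 Data Structure for Parameterized Value Functions: Few Random Transitions

Theorem 1 still touches every pair once per threshold. We now avoid this. Throughout the section, $d\ge2$ is fixed and $\sigma=|B|$.

### 5.1 CellTree Representation

For each $i$, sort the pairs by increasing $r(p)[i]$, breaking ties arbitrarily. Let $\rho_i(p)\in\{0,\dots,N-1\}$ be the rank of $p$. For an integer vector $z$, put
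$$E[z]=\{p:\rho_i(p)\ge z[i]\text{ for all }i\}.$$
Then $E(\delta)=E[z(\delta)]$, where $z(\delta)[i]$ counts the pairs with $r(p)[i]<\delta[i]$.

Let $\Lambda$ be the least power of two exceeding $N$. The root *cell* is the grid $\{0,\dots,\Lambda-1\}^d$. A cell of side $b>1$ has $2^d$ children of side $b/2$. For a cell $C$ with lowest point $z^-$ and highest point $z^+$, define:

- $\mathrm{Fix}(C)$, the set of deterministic pairs in $E[z^+]$;
- $\mathrm{Open}(C)=E[z^-]\setminus\mathrm{Fix}(C)$;
- $U(C)$, the set of origins and possible successors of open pairs.

For every $z\in C$,
$$\mathrm{Fix}(C)\subseteq E[z]\subseteq\mathrm{Fix}(C)\cup\mathrm{Open}(C).\tag{3}$$
An open deterministic pair satisfies $z^-[i]\le\rho_i(p)<z^+[i]$ for some $i$. Hence there are at most $d(b-1)$ such pairs, and
$$|\mathrm{Open}(C)|\le d(b-1)+q,\qquad |U(C)|\le\min\{n,\ 2d(b-1)+2q\}.\tag{4}$$

**Definition 2.** Let $D_\ell[s,v]$ be the largest goal reward of a walk from $s$ to $v$ that has exactly $\ell$ steps, all in $\mathrm{Fix}(C)$. The symbol $v=*$ means that the walk may end anywhere. The *summary* of $C$ is the table of these numbers for $0\le\ell\le T$, $s\in B\cup U(C)$ and $v\in U(C)\cup\{*\}$.

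Thus $D_0[s,v]$ is $0$ for $v\in\{s,*\}$ and $-\infty$ otherwise. A CellTree stores the open pairs and the summary of each cell. It never stores $\mathrm{Fix}(C)$.

### 5.2 Refinement and Evaluation of Summaries

Let $C'$ be a child of $C$. Write $U=U(C)$ and $F=\mathrm{Fix}(C')\setminus\mathrm{Fix}(C)$. The definitions give
$$\mathrm{Fix}(C)\subseteq\mathrm{Fix}(C'),\qquad F\cup\mathrm{Open}(C')\subseteq\mathrm{Open}(C),\qquad U(C')\subseteq U.$$
So one scan of $\mathrm{Open}(C)$ finds $F$, $\mathrm{Open}(C')$ and $U(C')$.

The first lemma below computes the summary of a child. The second evaluates any threshold in a cell from the summary. Both are proved in Appendix B.

**Lemma 3.** *Let $D$ and $D'$ be the walk values for $\mathrm{Fix}(C)$ and $\mathrm{Fix}(C')$. For $\ell\ge1$,*
$$D'_\ell[s,v]=\max\Big\{D_\ell[s,v],\ \max_{0\le j<\ell,\ u\in U}\big(D_j[s,u]+Y_{\ell-j}[u,v]\big)\Big\},\tag{5}$$
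*where*
$$Y_\ell[u,v]=\max_{p=(u,a)\in F}\big(g(p)+D'_{\ell-1}[\mathrm{next}(p),v]\big).$$

**Lemma 4.** *Let $z\in C$, and let $W_\ell(s)$ be the optimal value at $s$ with $\ell$ steps left and allowed set $E[z]$. Then*
$$W_\ell(s)=\max\Big\{D_\ell[s,*],\ \max_{0\le j<\ell,\ u\in U}\big(D_j[s,u]+Z_{\ell-j}(u)\big)\Big\},\tag{6}$$
*where*
$$Z_\ell(u)=\max_{p=(u,a)\in\mathrm{Open}(C)\cap E[z]}\Big(g(p)+\sum_{u'}P(p,u')W_{\ell-1}(u')\Big).$$

All successors of open pairs lie in $U$. Both recurrences can therefore be evaluated in order of increasing $\ell$, using only the states in $B\cup U$.

**Example.** Suppose the only open pair $p$ is allowed at $z$ and leads from $u$ to $u'$. An optimal walk either avoids $p$ or first uses it after $j$ steps. So $W_\ell(s)$ is the largest of $D_\ell[s,*]$ and the numbers $D_j[s,u]+g(p)+W_{\ell-j-1}(u')$. At most three states are involved, however large the MDP is.

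**Algorithm 1** CellTree Value Iteration

1. Let $b_0$ be the smaller of $\Lambda$ and the least power of two exceeding $q$.
2. Start at the root. Here $\mathrm{Fix}=\emptyset$, so $D_\ell=-\infty$ for all $\ell\ge1$.
3. At a cell of side $b>b_0$, do the following for each child: evaluate (5), discard the entries outside the child's summary, and recurse.
4. At a cell of side $b_0$, evaluate (6) at each of its points.
5. Extract the DecRects by Lemma 1.

To recover policies, we attach a record to each finite walk value. A record is the empty walk, a single pair, or two pointers to records of nonempty walks. It also stores the first pair of its walk. A record is created in constant time and expanded in time linear in the length of its walk.

We also keep the maximizers in (6) and in $Z_\ell$. They describe optimal play from $B\cup U$: follow the stored walk and, if steps remain, play the stored open pair and repeat from the resulting state in $U$.

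### 5.3 Complexity Analysis for Few Random Transitions

Put $\kappa_d=0$ for $d\ge4$, $\kappa_3=\log n$, and $\kappa_2=n+\sigma\log n$.

**Theorem 2.** *Algorithm 1 computes the smallest DecRects of $V_t(s,\cdot)$ for all $t\in[T]$ and $s\in B$ in time*
$$O\Big(T^2N^d\big((q+1)(\sigma+q)+\kappa_d\big)\Big).$$
*Afterwards, for any $\delta$, $t$ and $s\in B$, the value and an optimal action can be retrieved in $O(\log N)$ time. If $q=0$, a whole optimal trajectory can be retrieved in $O(T+\log N)$ time.*

*Proof.* Correctness follows from Lemmas 1, 3 and 4. Sorting and initializing the root cost $O(N\log N+M+Tn^2)=O(TN^2)$.

Consider a cell of side $b>b_0$, and let $w_b=\min\{n,b\}$. Since $b>q$, Equation (4) gives $O(b)$ open pairs and $|U|+1=O(w_b)$. For each child, the scan and the tables $Y$ cost $O(Tbw_b)$, and (5) costs $O(T^2(\sigma+w_b)w_b^2)$. There are $(\Lambda/b)^d$ cells of side $b$, and $\Lambda\le2N$. Step 3 therefore costs
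$$O\Big(T^2N^d\sum_{b=2,4,8,\dots}\frac{\sigma w_b^2+w_b^3+bw_b}{b^d}\Big).\tag{7}$$

We bound the sum in three cases.

- For $d\ge4$, the bound $w_b\le b$ makes all three parts geometric, with total $O(\sigma)$.
- For $d=3$, the first and last parts total $O(\sigma)$. The middle part is $\sum_b(w_b/b)^3=O(\log n)$.
- For $d=2$, the three parts are $O(\sigma\log n)$, $O(n)$ and $O(\log n)$.

In each case the sum is $O(\sigma+\kappa_d)$.

Since $b_0-1\le2q$, a cell of side $b_0$ has $|U|=O(q)$, and its open pairs have $O(q)$ transitions in total. Step 4 thus costs $O(T^2(\sigma+q)(q+1))$ at each of the $\Lambda^d$ grid points.

In Step 5, take $X$ to be the product of the $d$ sets of safety values. The ranks of $x[i]$ and $x[i]+\eta$ are tabulated once per coordinate, so this step costs $O(T\sigma N^d)$. A query finds $z(\delta)$ by binary search and reads the stored value and record. ∎

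For a deterministic MDP with one initial state and $d\ge4$, the time is $O(T^2N^d)$. Taking $B=S$ gives all value functions and complete policies in $O(T^2nN^d)$ time for $d\ge3$, with an extra factor $\log n$ for $d=2$.

The factor $T^2$ comes from tracking the lengths of walks. It disappears when lengths need not be tracked.

**Theorem 3.** *Consider a directed graph with $n$ vertices and $m\ge n/2$ arcs. Each arc has a gain and $d$ capacities, and no cycle has positive gain. Fix a target and $\sigma$ other vertices as sources. For every source, consider the Pareto front of its paths to the target, with respect to total gain and the $d$ bottleneck capacities. All these fronts, with a path record for each point, can be computed in $O(m^d(\sigma+\kappa_d))$ time.*

*Proof.* Treat arcs as deterministic pairs and capacities as safety rewards. The best gain under thresholds $\delta$ is admissible. One row per path gives a DecRect of it, and by Lemma 1 the smallest DecRect is the Pareto front.

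Use the cells of Section 5.1, adding the target to every $U(C)$. The summary now stores $D[s,v]$, the best gain of a path of any length in $\mathrm{Fix}(C)$, for $s\in B\cup U$ and $v\in U$. Ties are broken by the number of arcs, so optimal walks are simple.

A path in $\mathrm{Fix}(C')$ between vertices of $U$ splits into arcs of $F$ and paths in $\mathrm{Fix}(C)$ with endpoints in $U$. Hence the Floyd–Warshall algorithm on $U$, with the entries of $D$ and the arcs of $F$, computes $D'$ on $U\times U$. For a source $s$, splitting a path at its first vertex in $U$ gives
$$D'[s,v]=\max_{u\in U}\big(D[s,u]+D'[u,v]\big).$$

A refinement costs $O(b+(\sigma+w_b)w_b^2)$, so (7) applies with $m$ in place of $N$ and without $T^2$. A cell of side one has no open arcs, and its summary contains the required values. Lemma 1 then extracts the fronts. ∎

**Corollary 2.** *For a deterministic MDP whose rewards and transitions may depend on time, the smallest DecRect of $V_1(s_1,\cdot)$ and records of optimal trajectories for all thresholds can be computed in $O((TN)^d)$ time for $d\ge4$. For $d=3$ the time is $O((TN)^3\log(Tn))$.*

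*Proof.* Apply Theorem 3 to the acyclic graph with vertices $(t,s)$, one target representing time $T+1$, and one arc for each $(t,s,a)$. ∎

## 6 Lower Bounds

### 6.1 Size of the Output

Put $h=\lceil\log_{|A|}n\rceil$. The following theorem is proved in Appendix C.

**Theorem 4.**

*(a) Let $n\ge4d$ and $T\ge\tau:=1+d(h+1)$. There is a deterministic MDP in which at least $n/2$ states $s$ have the following property. For all $a$ and all $t\le T-\tau+1$, every DecRect of $Q_t((s,a),\cdot)$ or $V_t(s,\cdot)$ has at least $(N/(8d))^d$ rows.*

*(b) Let $T\ge2d(h+1)$. There is a deterministic time-dependent MDP in which every DecRect of $V_1(s_1,\cdot)$ has at least $(TN/(24d))^d$ rows.*

*In both cases, any family of policies covering all thresholds has at least that many members.*

For fixed $d$ and $T\ge2\tau$, writing all Q functions therefore takes $\Omega(TN^{d+1})$ time, and writing the value functions of one state takes $\Omega(TN^d)$ time. Part (b) shows that Corollary 2 is optimal up to a constant factor for $d\ge4$.

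### 6.2 The Cost of One Random State

The value functions of one state have only $O(TN^d)$ rows, even with random transitions. One might therefore hope to remove $q$ from Theorem 2. We rule this out for the following class of algorithms.

**Definition 3.** An algorithm is *subtraction-free* if the values it reports are formed from the goal rewards and constants by steps $y\leftarrow\alpha y'+\beta y''$ with $\alpha,\beta\ge0$. The constants and coefficients come from a countable set that does not depend on the goal rewards. The steps may be chosen after arbitrary inspection of the input, and only these steps are counted.

Comparisons and maxima are thus free. The class contains the algorithm of the source paper, value iteration for each threshold, Theorem 1 with direct multiplication, and Algorithm 1.

**Theorem 5.** *Fix $d\ge1$. There is a constant $c_d$ such that the following holds for every sufficiently large power of two $m$ and every $T$ with $c_d\log m\le T\le m$. There is an MDP with two actions, $N=\Theta(m\log^2m)$ and $M=O(N)$, in which only the initial state $s_1$ has random transitions. Every subtraction-free algorithm that computes DecRects of $V_t(s_1,\cdot)$ for all $t\in[T]$ takes*
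$$\Omega\big(TN^{d+1}/\log^{4d+6}N\big)$$
*steps for some choice of the goal rewards.*

The proof is in Appendix D. The bound matches the sparse case of Corollary 1 up to logarithmic factors. For $T=\Theta(\log N)$ and $d\ge3$, the subtraction-free complexity is therefore $\tilde\Theta(N^d)$ for deterministic MDPs and $\tilde\Theta(N^{d+1})$ for sparse MDPs with one random state.

## 7 Conclusion and Future Work

We lowered the exponent of the finite-state problem, showed that deterministic dynamics save one more factor of $N$, and proved unconditional lower bounds for both cases.

Some gaps remain. For dense dynamics with $|A|<n^{1/d}$, the bounds differ by up to $N^{1/(4d)+o(1)}$. For time-independent deterministic MDPs, Theorem 2 exceeds the lower bound by a factor $T$, and it improves on the baseline only when $T=o(N)$. We have not determined the best dependence on $q$, or the deterministic exponent for one initial state when $d\le2$. The continuous-state model of the source paper is not treated here.

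## References

A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript under double-blind review.

O. Berman, D. Einav, and G. Handler. The constrained bottleneck problem in networks. *Operations Research*, 38, 1990.

C. T. Bornstein, N. Maculan, M. Pascoal, and L. L. Pinto. Multiobjective combinatorial optimization problems with a cost and several bottleneck objective functions: An algorithm with reoptimization. *Computers & Operations Research*, 39, 2012.

T. M. Chan. Klee's measure problem made easy. In *FOCS*, 2013.

L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In *FOCS*, 2020.

D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17, 1994.

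J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. *Operations Research Letters*, 40, 2012.

S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science*, 9(1), 2013.

D. J. Lizotte, M. H. Bowling, and S. A. Murphy. Efficient reinforcement learning with multiple reward functions for randomized controlled trial analysis. In *ICML*, 2010.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

R. Peng, B. Sandlund, and D. D. Sleator. Optimal offline dynamic 2, 3-edge/vertex connectivity. In *WADS*, 2019.

L. L. Pinto and M. M. B. Pascoal. On algorithms for the tricriteria shortest path problem with two bottleneck objective functions. *Computers & Operations Research*, 37, 2010.

N. Pippenger. On another Boolean matrix. *Theoretical Computer Science*, 11:49–56, 1980.

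P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

## A Basic Facts about Allowed Sets

*Proof of Lemma 1.* Call $x$ *essential* if $f(x')<f(x)$ for every $x'\ge x$ with $x'\ne x$. Each such $x'$ dominates $x+\varepsilon e_i$ for some $i$ and some $0<\varepsilon\le\eta$. For $x\in X$, the set $E(x+\varepsilon e_i)$ is the same for all these $\varepsilon$. Hence $x\in X$ is essential exactly when it passes (2).

Suppose $x$ is essential. Then $f(x)$ is finite, so any DecRect has a row $(x',f(x))$ with $x'\ge x$. This row implies $f(x')\ge f(x)$, and therefore $x'=x$.

It remains to show that these rows represent $f$. They never overestimate it, because $f$ is non-increasing. If $f(\delta)$ is finite, then $E(\delta)\ne\emptyset$, and its corner dominates $\delta$ and has the same value. Choose a maximal corner $x\ge\delta$ with $f(x)=f(\delta)$. If some $x'\ge x$ with $x'\ne x$ had the same value, the corner of $E(x')$ would contradict maximality. So $x$ is essential, and its row attains $f(\delta)$. ∎

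*Proof of Lemma 2.* A nonempty allowed set is determined by its corner, which is the coordinatewise minimum of at most $d$ safety vectors. Hence $K\le\sum_{j=0}^d\binom Nj\le(eN/d)^d$. This is the counting argument of Lemma 2 of the source paper.

Let $F'\subsetneq F$ be allowed sets. If $F'$ is nonempty, then $x(F')[i]>x(F)[i]$ for some $i$, and so $F'\subseteq\mathrm{cut}_i(F)\subsetneq F$. For empty $F'$, these inclusions hold for every $i$. Thus repeated cuts reach every allowed set from $S\times A$.

Explore $\mathcal E$ in this way, storing the sets as $N$-bit strings in a binary trie to detect repetitions. For one set, computing its corner and its cuts and looking them up takes $O(dN)$ time.

For each $F$ and $i$, store the array $F,\mathrm{cut}_i(F),\mathrm{cut}_i^2(F),\dots,\emptyset$. It has at most $N+1$ pointers. The $i$th corner coordinate increases along it, if we take the corner of $\emptyset$ to be $+\infty$. The first member whose $i$th corner coordinate is at least $\delta[i]$ equals $\{p\in F:r(p)[i]\ge\delta[i]\}$. Starting from $S\times A$, one binary search per coordinate finds $E(\delta)$. ∎

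## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* A walk in $\mathrm{Fix}(C')$ that avoids $F$ has reward at most $D_\ell[s,v]$. Any other walk first uses a pair of $F$ after $j<\ell$ steps in $\mathrm{Fix}(C)$, at some state $u\in U$. Its prefix has reward at most $D_j[s,u]$, and its remainder at most $Y_{\ell-j}[u,v]$. Conversely, every finite term in (5) is the reward of an $\ell$-step walk from $s$ to $v$ in $\mathrm{Fix}(C')$. ∎

*Proof of Lemma 4.* We prove (6) for all $s\in S$ by induction on $\ell$. Both sides are zero when $\ell=0$. Set $Z_\ell(s)=-\infty$ for $s\notin U$. By (3), the Bellman equation reads
$$W_\ell(s)=\max\Big\{Z_\ell(s),\ \max_{p=(s,a)\in\mathrm{Fix}(C)}\big(g(p)+W_{\ell-1}(\mathrm{next}(p))\big)\Big\}.$$
The first term is the case $j=0$ of (6). In the second term, substitute the induction hypothesis and use
$$D_{j+1}[s,v]=\max_{p=(s,a)\in\mathrm{Fix}(C)}\big(g(p)+D_j[\mathrm{next}(p),v]\big).$$
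This gives exactly $D_\ell[s,*]$ and the terms with $1\le j<\ell$. ∎

## C Proof of Theorem 4

Let $k=|A|$. There is a tree with $m$ leaves, at most $2m-1$ nodes, at most $k$ children per node, and depth at most $\lceil\log_km\rceil$. To build it, split the leaves into $\min\{k,m\}$ nearly equal groups and recurse. We use its nodes as states. Actions at an inner node lead to its children, with repetitions if needed.

Both constructions force the agent through $d$ stages. In stage $i$ it uses exactly one of $L$ *exits*, and it can choose any of them. Exit $y\in[L]$ has $i$th safety reward $y$ and goal reward $L-y$. Unspecified safety rewards are $L$, and unspecified goal rewards are zero.

For $\delta\in[L]^d$, the unique optimal exit in stage $i$ is $\delta[i]$, and the value is $\sum_i(L-\delta[i])$. Raising any coordinate of $\delta$ lowers the value. By Lemma 1, every DecRect has at least $L^d$ rows. Distinct $\delta\in[L]^d$ require distinct trajectories, so $L^d$ policies are needed as well.

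**(a)** Take $m=\lfloor n/(4d)\rfloor$. Each stage is a tree with $m$ leaves, and its exits are the $L=mk\ge N/(8d)$ pairs at those leaves. They lead to the root of the next stage or, after stage $d$, to an absorbing state.

This uses at most $d(2m-1)+1\le n/2$ states. At every other state, all actions lead to the root of the first stage. From such a state, every trajectory completes all stages within $\tau$ steps.

**(b)** Use one tree with $m=\lfloor n/2\rfloor$ leaves and root $s_1$, together with a resting state. Any remaining states are unreachable. Each stage occupies $\lambda=\lfloor T/d\rfloor\ge2(h+1)$ consecutive steps. We *forbid* a pair at a given time by setting its safety rewards to zero.

During the first $\lambda-1$ steps of a stage, the resting state loops. At a leaf, one action loops and the other $k-1$ lead to the resting state. These $k-1$ actions are forbidden in steps $1,\dots,h$, and they are the exits in steps $h+1,\dots,\lambda-1$. In step $\lambda$, the resting state moves to the root, and the pairs of all other states are forbidden. After the last stage, all states loop.

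Every safe trajectory uses exactly one exit per stage. Every exit can be reached by descending to its leaf and waiting. The number of exits per stage is
$$L=(\lambda-1-h)\,m\,(k-1)\ge\frac{T}{4d}\cdot\frac n3\cdot\frac k2=\frac{TN}{24d}.\qquad∎$$

## D Proof of Theorem 5

Logarithms here are to base two. Put
$$J=(4\log m)^2,\qquad\gamma=1+\lceil\log((d+1)J+1)\rceil,\qquad\tau=1+\gamma+d\log m,\qquad T'=T-\tau.$$
Choose $c_d$ so that $T\ge2\tau$. Then $T/2\le T'\le m$.

### D.1 A Dense Matrix without Large Rectangles

Given sets $u_1,\dots,u_m,v_1,\dots,v_m\subseteq[J]$, define a 0/1 matrix $H$. Its rows are the vectors $z=(z_0,\dots,z_d)\in[T']\times[m]^d$, and its columns are $w\in[m]$. Set $H(z,w)=1$ exactly when $u_{z_i}\cap v_w=\emptyset$ for all $0\le i\le d$.

**Lemma 5.** *For large $m$, the sets can be chosen so that:*

1. *any $J$ columns of $H$ are simultaneously one in at most $J^{d+1}$ rows;*
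2. *$H$ has at least $\frac12\,4^{-(d+1)}\,T'm^{d+1}$ ones.*

*Proof.* Put each element in each set independently with probability $J^{-1/2}$. Call an outcome *bad* if there are $J$ indices $y$ and $J$ indices $w$ for which all intersections $u_y\cap v_w$ are empty.

In a bad outcome, the union of these $u_y$ is disjoint from the union of these $v_w$. So one of the two unions has at most $J/2$ elements. A random set lies inside a fixed set of at most that size with probability at most
$$(1-J^{-1/2})^{J/2}\le e^{-\sqrt J/2}\le m^{-2}.$$
By a union bound, a bad outcome has probability at most $2\cdot2^Jm^Jm^{-2J}=o(1)$.

If the outcome is not bad, then for any $J$ columns, fewer than $J$ indices $y$ have $u_y$ disjoint from all their sets. This leaves fewer than $J$ choices for each $z_i$, which proves property 1.

Let $\pi(v)$ be the probability that a random set is disjoint from $v$. Then $\mathbb E\,\pi(v_w)=(1-1/J)^J\ge1/4$. If $z$ has $c\le d+1$ distinct entries, Jensen's inequality gives
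$$\Pr[H(z,w)=1]=\mathbb E\big[\pi(v_w)^c\big]\ge4^{-(d+1)}.$$
Bad outcomes contribute $o(1)$ to the expected density of $H$. Hence some outcome that is not bad satisfies property 2. ∎

### D.2 The Decision Process

Unspecified goal rewards are zero, and unspecified safety rewards are $m$. Where only one move is described, both actions make that move.

There is one *track* for each label $(i,j)\in\{0,\dots,d\}\times[J]$, and one with label $\bot$. A track consists of $d$ stages, then a chain of $m$ steps, then an absorbing state.

- Each stage is a complete binary tree with $m$ exits, traversed in $\log m$ steps. Exit $y$ of stage $i'$ has safety reward $y$ in coordinate $i'$. Its goal reward is $2(m-y)$, plus one if the label of the track is $(i',j)$ with $j\in u_y$.
- On track $(0,j)$, step $y$ of the chain has goal reward $\mathbf 1[j\in u_y]-\mathbf 1[j\in u_{y-1}]$, where $u_0=\emptyset$.

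Suppose the thresholds are $(z_1,\dots,z_d)$, and the agent enters a track with $d\log m+z_0$ steps left. In stage $i'$, its best allowed exit is $z_{i'}$, since a later exit loses at least two and gains at most one. The chain rewards telescope. Put $\phi(z)=2\sum_{i=1}^d(m-z_i)$. The value is then $\phi(z)$ on track $\bot$ and $\phi(z)+\mathbf 1[j\in u_{z_i}]$ on track $(i,j)$.

There is also a state for each $w\in[m]$. Its first action earns a goal reward $x_w\in(0,1)$ and leads along a path to track $\bot$. Its second action enters a binary tree whose exits lead, with repetitions, to track $\bot$ and to all tracks $(i,j)$ with $j\in v_w$. Every route from $w$ to a track has exactly $\gamma$ steps.

Finally, $s_1$ moves to a uniformly random $w\in[m]$. The MDP has $\Theta(mJ)$ states, and $M=O(N)$.

The second action at $w$ can earn the extra unit exactly when $H(z,w)=0$. So at time $t=T-\tau-z_0+1$,
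$$\begin{aligned}V_t\big(s_1,(z_1,\dots,z_d)\big)&=\phi(z)+\frac1m\sum_w\max\{x_w,\ 1-H(z,w)\}\\&=\psi(z)+\frac1m\sum_wH(z,w)\,x_w,\end{aligned}\tag{8}$$
where $\psi(z)$ does not depend on $x$.

### D.3 Counting Steps

By Definition 1, each number in (8) is the value of some output row. A run on $x\in(0,1)^m$ therefore gives a straight-line program together with an output node for every $z$. There are countably many such programs and assignments.

Every node computes an affine function of $x$. So the inputs on which a given program and assignment agree with the last line of (8) form an affine subspace. Countably many proper affine subspaces cannot cover the cube. Hence the program of some run computes all these affine functions identically. Fix that program, and delete its wires with coefficient zero.

The *support* of a node is the set of $w$ such that $x_w$ has a nonzero coefficient in it. No cancellation can occur, so the support of a step is the union of the supports of its operands. The support of output $z$ is the set of ones in row $z$ of $H$. Let $\mu_z$ be its size.

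Call a node *heavy* if its support has at least $J$ elements. Inputs and constants are not heavy. Let $\nu_z$ count the heavy nodes from which output $z$ is reachable, including that output itself if it is heavy.

Suppose $\mu_z\ge J$. Each variable in the support has a path to output $z$. The first heavy node on that path has a non-heavy operand whose support contains the variable. Each heavy node has at most two operands, so $\mu_z\le2J\nu_z$. For all rows, therefore,
$$\mu_z\le J+2J\nu_z.$$

If a heavy node reaches output $z$, its support is contained in row $z$. By property 1 of Lemma 5, this happens for at most $J^{d+1}$ rows. By property 2, the number of steps is thus at least
$$\frac{\sum_z\nu_z}{J^{d+1}}\ \ge\ \frac{\frac12\,4^{-(d+1)}T'm^{d+1}-JT'm^d}{2J^{d+2}}\ =\ \Omega\Big(\frac{Tm^{d+1}}{\log^{2d+4}m}\Big).$$
Substituting $m=\Theta(N/\log^2N)$ proves the theorem. ∎
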